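# Local Projection Inference in Dense Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we derive the limit behaviour of the desparsified lasso estimator of an impulse response when the controls follow a dense dynamic factor model. The estimator equals the local projection that observes the factors, plus two explicit biases of order at most $\sqrt{\log T/T}$ and a negligible remainder. If each control has many others with similar loadings and the idiosyncratic errors are white noise, the usual confidence interval is valid although neither regression is sparse. If those errors are autocorrelated, its coverage can tend to zero, through a bias proportional to the responses at earlier horizons. We give a correction that restores coverage without estimating the factors or their number.

## 1 Introduction

In this paper, we ask how a sparse method of impulse response inference behaves when the data come from a dense factor model. Adamek, Smeekes and Wilms (2024) combine the local projections (LPs) of Jordà (2005) with the desparsified lasso of van de Geer et al. (2014) and Zhang and Zhang (2014). They prove that the resulting high-dimensional local projection (HDLP) is asymptotically normal under weak sparsity. They also simulate a dense dynamic factor model, where they expect the lack of sparsity to cause trouble, and find coverage near 70% at short horizons. Does density itself invalidate the method?

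Sparsity arguments cannot decide this. With $n$ equally informative series, the population coefficients $\gamma$ are each of order $1/n$, so $\|\gamma\|_\nu^\nu\asymp n^{1-\nu}$ for $0\le\nu<1$. With sample size $T$ and penalty $\lambda\ge T^{-1/2}$, the standard requirement $\sqrt T\lambda^{2-\nu}\|\gamma\|_\nu^\nu\to0$ forces $n=o(\sqrt T)$. Later work on HDLPs allows long horizons under sparsity (Gao, Liu and Peng, 2026) or polynomially decaying coefficients (Cha, 2026), which does not cover larger panels of this kind. Bratsberg, Thoresen and Goeman (2025) bound the prediction error of the lasso in factor models, but do not treat inference. Results on inference change the estimator so as to remove the factors first (Hansen and Liao, 2019; Guo, Ćevid and Bühlmann, 2022; Fan, Lou and Yu, 2024). We know of no limit theory for the unmodified estimator in this regime, even for independent observations.

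We provide one for $n\ge\sqrt T$, including $n$ much larger than $T$. Exactly two biases matter. An *overlap bias* arises when the two lassos use the same series as proxies for the factors. A *feedback bias* arises because the LP error contains future values of the shock.

The overlap bias vanishes if every series has many more than $\sqrt T$ others with similar loadings. With white-noise idiosyncratic errors, the HDLP is then valid and as precise as the LP that observes the factors. With positively autocorrelated AR(1) errors, its coverage tends to zero whenever the factors matter and the earlier responses share a sign and are not all zero. In a one-factor design we obtain the exact constant of this bias, which does not depend on the penalty. We also show that adding a few better proxies to a panel can destroy coverage. Finally, we estimate both biases from the selected variables, which gives valid intervals without any similarity condition on the loadings.

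Several ingredients have precedents. For least squares, Herbst and Johannsen (2024) show that the $O(1/T)$ bias of an LP involves the responses at other horizons. Mikusheva and Sølvsten (2024) express the feedback bias with many regressors through an off-diagonal trace of the projection matrix. Our feedback term is a lasso counterpart of these formulas, in which the regressors are selected using the same errors that generate the bias. The use of Stein's (1981) identity to count selected variables follows Zou, Hastie and Tibshirani (2007). For independent data, Bellec and Zhang (2022) and Celentano and Montanari (2021) adjust the debiased lasso for degrees of freedom and for correlation between its two regressions. That spreading weights over many proxies averages out their noise is familiar from synthetic controls (Ferman, 2021).

Section 2 contains the model and the general results, Section 3 works out two one-factor designs, and Section 4 concludes. Assumptions and proofs are in Appendices A and B.

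We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Positive constants $c,C$ may change between lines and do not depend on $n$ or $T$. The symbol $\tilde O_p(a_T)$ means $O_p(a_T(\log T)^C)$.

## 2 High-dimensional Local Projections with Latent Factors

A *core* vector of fixed dimension follows a VAR($K$). It consists of $r$ latent factors $f_t$ and some observed variables, including the shock variable $x_t$ and the response $y_t$. Identification is recursive: the factors and the "slow" observed variables are ordered before $x_t$, and the remaining variables after it. We also observe a *panel*

$$w_{j,t}=\pi_j'f_t+e_{j,t},\qquad j=1,\dots,n .$$

Let $F_t=(f_t',\dots,f_{t-K}')'$. Let $G_t$ contain the current slow observed core variables and $K$ lags of all observed core variables. Define the population projections

$$x_t=\theta_x'F_t+\delta_x'G_t+v_t,\qquad y_{t+h}=\phi_hx_t+\theta_h'F_t+\delta_h'G_t+u_{h,t}. \tag{2.1}$$

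Then $v_t$ is the structural shock. With $\tau^2=\mathbb Ev_t^2$, the impulse response is $\phi_h=\mathbb E(y_{t+h}v_t)/\tau^2$.

If $y$ is slow or $y=x$, then $\phi_0$ is known and we set $\hat\phi_0=\phi_0$. In all other cases $\sigma_h^2:=\mathbb Eu_{h,t}^2>0$. We fix a horizon $h$ with $\sigma_h^2>0$.

**Example 1 (FAVAR).** If $x_t$ is a policy rate that enters the law of motion of the factors, this is the model of Bernanke, Boivin and Eliasz (2005) with a panel of slow variables.

**Example 2 (DFM).** In the simulation model of Adamek et al. (2024), the factors follow a VAR(1). Every series, including $x_t$ and $y_t$, has an AR(2) idiosyncratic error. The core $(f_t',y_t,x_t)'$ is then a VAR(2). The shock $v_t$ is idiosyncratic to $x_t$, so all $\phi_h$ in (2.1) are zero.

### 2.1 Local Projection Estimation

Let $W$ be the $T\times N$ matrix of the panel series at lags $0,\dots,K$, where $N=n(K+1)$. Put $Z=(G,W)$ and $y_h=(y_{t+h})_{t\le T}$. We use the same dates $t=1,\dots,T$ at all horizons. The initial and nodewise lassos are any solutions of

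$$(\hat\phi_h^{L},\hat\beta)\in\arg\min_{\phi,\beta}\ \|y_h-\phi x-Z\beta\|^2/T+2\lambda_h\|\beta\|_1,$$

$$\hat\gamma\in\arg\min_\gamma\ \|x-Z\gamma\|^2/T+2\lambda_x\|\gamma\|_1,$$

with residuals $\hat u$ and $\hat v$. The estimator of Adamek et al. (2024) is

$$\hat\phi_h=\hat\phi_h^L+\frac{\hat v'\hat u}{T\hat\tau^2},\qquad \hat\tau^2=\|\hat v\|^2/T+\lambda_x\|\hat\gamma\|_1 .$$

Its confidence interval is $CI_h=[\hat\phi_h\pm z_{\alpha/2}\,(\hat\omega/(T\hat\tau^4))^{1/2}]$. Here $z_{\alpha/2}$ is the standard normal critical value and $\hat\omega$ is the Newey–West estimator computed from $\hat v_t\hat u_t$ with bandwidth $Q_T$.

### 2.2 Local Projection Inference

Assumptions A.1 and A.2 require a stable Gaussian core and independent Gaussian idiosyncratic errors, whose variances and dynamics may differ across series. Assumption A.3 requires bounded loadings, and that some $\sqrt T$ or more series span the factors. The other series may be pure noise. Assumption A.4 takes penalties of the usual order $\sqrt{\log T/T}$, which may depend on the data.

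Write $\hat\gamma_j$ and $\hat\beta_j$ for the coefficient vectors of series $j$, and $\Psi_j$ for the covariance matrix of $(e_{j,t},\dots,e_{j,t-K})'$. For a set $S$ of columns of $Z$, let $P_S$ be the projection on their span, and define

$$\mathrm{df}_l(S)=\sum_{t=1}^{T-l}(P_S)_{t,t+l},\qquad D_l=\mathrm{df}_l(\hat S_x)+\mathrm{df}_l(\hat S_h),$$

where $\hat S_x$ and $\hat S_h$ are the supports of $\hat\gamma$ and $\hat\beta$.

**Theorem 1.** *Under Assumptions A.1–A.4,*

$$\sqrt T(\hat\phi_h-\phi_h)=\zeta_T+B^{O}_T-B^{F}_T+\tilde O_p(T^{-1/6}),$$

*where*

$$\zeta_T=\frac1{\tau^2\sqrt T}\sum_{t=1}^Tv_tu_{h,t},\qquad B_T^O=\frac{\sqrt T}{\tau^2}\sum_{j=1}^n\hat\gamma_j'\Psi_j\hat\beta_j,\qquad B_T^F=\frac1{\sqrt T}\sum_{l=1}^h\phi_{h-l}D_l .$$

*Both $B^O_T$ and $B^F_T$ are $O_p(\sqrt{\log T})$. Moreover, $\zeta_T\to_dN(0,\sigma_h^2/\tau^2)$ and $\hat\omega/\hat\tau^4\to_p\sigma_h^2/\tau^2$.*

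The term $\zeta_T$ is the leading term of least squares applied to (2.1) with the factors observed. The overlap bias $B_T^O$ is the covariance of the idiosyncratic noise that enters the two fitted values.

To understand the feedback bias $B_T^F$, note that among equally good proxies the nodewise lasso picks those whose noise $e_{j,t}$ happens to correlate with $v_t$ in the sample. If the noise is persistent, it then also correlates with $v_{t+l}$, which enters $u_{h,t}$ with weight $\phi_{h-l}$. The initial lasso does the same with the roles of $u$ and $v$ reversed.

Assumption A.5 calls the loadings *crowded* if each series has $\kappa_T\sqrt T$ near neighbours in its loadings, with $\kappa_T\to\infty$. This holds for identical loadings when $n/\sqrt T\to\infty$. By a binomial tail bound, it also holds with probability tending to one for independent uniform loadings on a cube when $n\ge T^{1/2+c}$.

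**Theorem 2.** *Under Assumptions A.1–A.5, $B_T^O=O_p((\log\kappa_T)^{-1/2})$, and the following hold.*

*(a) If every $e_{j,t}$ is white noise, or if $\phi_l=0$ for all $0\le l<h$, then $\mathbb P(\phi_h\in CI_h)\to1-\alpha$.*

*(b) Let every $e_{j,t}$ be an AR(1) process with coefficient at least some fixed $\rho_0>0$. Suppose that $(\theta_x,\theta_h)\ne0$ and that $\phi_0,\dots,\phi_{h-1}$ are nonnegative and not all zero. Then, with probability tending to one,*

$$-C\sqrt{\log T}\le\sqrt T(\hat\phi_h-\phi_h)\le-c\sqrt{\log\kappa_T},$$

*and $\mathbb P(\phi_h\in CI_h)\to0$. For nonpositive earlier responses, the sign of the bias is reversed.*

Part (a) shows that density alone does not invalidate the method. Taking $K=h=0$ and white-noise errors gives the same conclusion for independent observations with hidden confounders. Part (b) identifies a failure that comes from the dynamics of LPs: the estimate is pulled against the sign of the earlier responses. In Example 2 the feedback bias is zero, so any undercoverage that persists asymptotically must come from overlap.

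### 2.3 Bias Correction

Group the columns of $Z$ by series, whether core or panel. Let $U$ contain all columns of every series that either lasso selects at some lag. For a series $j$ in $U$, regress its columns on the other columns in $U$, and let $\hat\Psi_j$ be the sample second-moment matrix of the residuals.

Let $\mathcal D$ be the set of series in $U$ whose coefficients in both lassos are all at most $T^{-1/2}\log T$ in absolute value. Define

$$\tilde\phi_h=\hat\phi_h-\frac1{\hat\tau^2}\sum_{j\in\mathcal D}\hat\gamma_j'\hat\Psi_j\hat\beta_j+\frac1T\sum_{l=1}^h\hat\phi_{h-l}D_l .$$

**Theorem 3.** *Under Assumptions A.1–A.4, $\sqrt T(\tilde\phi_h-\phi_h)=\zeta_T+\tilde O_p(T^{-1/6})$. Hence $CI_h$, recentred at $\tilde\phi_h$, has asymptotic coverage $1-\alpha$.*

The correction does not need crowded loadings, the number of factors, or knowledge of which series belong to the core. It leaves the width of the interval unchanged.

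It is also negligible when the fits are sparse. If the lassos select $s$ columns, and the sample second moments, $1/\hat\tau^2$ and the earlier estimates are bounded, then $|\tilde\phi_h-\hat\phi_h|\le Cs(\log T)^2/T$.

## 3 Two One-Factor Designs

In this section Assumptions A.1–A.4 hold, $r=1$, the idiosyncratic errors have unit variance, and $n/\sqrt T\to\infty$. The entries of $\theta_x$ and $\theta_h$ are indexed by the lag $k=0,\dots,K$.

### 3.1 Identical Series

**Proposition 1.** *Let $\pi_j=1$ for all $j$, and let every $e_{j,t}$ be AR(1) with coefficient $\rho\in(-1,1)$. Put $\chi=\{2\log(n/\sqrt T)\}^{1/2}$ and $s_h^2=\sum_{l\in\mathbb Z}\rho^{|l|}\,\mathbb Eu_{h,t}u_{h,t+l}$. Then*

$$\frac{|\hat S_x|}{\chi\sqrt T}\to_p\frac{\|\theta_x\|_1}\tau,\qquad\frac{|\hat S_h|}{\chi\sqrt T}\to_p\frac{\|\theta_h\|_1}{s_h},$$

*and*

$$\frac{\sqrt T(\hat\phi_h-\phi_h)}{\chi}\to_p-\Big(\frac{\|\theta_x\|_1}\tau+\frac{\|\theta_h\|_1}{s_h}\Big)\sum_{l=1}^h\rho^l\phi_{h-l}.$$

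The limit does not involve the penalties, so no tuning within Assumption A.4 removes the bias. Its leading term grows with the size of the panel.

As an illustration, let $y_t=x_t=\phi_1x_{t-1}+\theta f_t+v_t$, with a white-noise factor independent of $v$. Then $\hat\phi_1-\phi_1=-(\rho|\theta|/\tau+o_p(1))\chi/\sqrt T$.

### 3.2 A Few Better Proxies

**Proposition 2.** *Let the $e_{j,t}$ be white noise. Let $\pi_j=4$ for $n_1=\lceil\sqrt T(\log T)^{-3/4}\rceil$ series and $\pi_j=1$ for the rest. Suppose $\theta_{x,k}\theta_{h,k}\ge0$ for all $k$, with strict inequality for some $k$. Then $\sqrt T(\hat\phi_h-\phi_h)\ge c(\log T)^{1/4}$ with probability tending to one, and $\mathbb P(\phi_h\in CI_h)\to0$.*

Crowding therefore cannot be dropped from Theorem 2(a). By that theorem, deleting the $n_1$ most informative series from this panel restores nominal coverage.

Neither failure comes from our choice of target. In both designs, averaging the panel recovers $F_t$ with mean squared error $O(1/n)$. The population coefficient of $x_t$ given the observed controls thus differs from $\phi_h$ by $O(1/n)=o(T^{-1/2})$.

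## 4 Conclusion

In a dense factor model, the error of the HDLP is determined by the overlap between its two lassos and by feedback through persistent selected controls. Both biases can vanish without sparsity, either can drive coverage to zero, and both can be estimated.

Our results are asymptotic and concern fixed horizons, Gaussian data and cross-sectionally independent idiosyncratic errors. The standardized biases grow only logarithmically, and we have not examined the correction in finite samples.

## References

Adamek, R., S. Smeekes and I. Wilms (2024). Local projection inference in high dimensions. *Econometrics Journal* 27, 323–342.

Bellec, P. C. and C.-H. Zhang (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28, 713–743.

Bernanke, B. S., J. Boivin and P. Eliasz (2005). Measuring the effects of monetary policy: a factor-augmented vector autoregressive (FAVAR) approach. *Quarterly Journal of Economics* 120, 387–422.

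Bratsberg, A., M. Thoresen and J. J. Goeman (2025). Bad estimation, good prediction: the Lasso in dense regimes. arXiv:2502.07959.

Candès, E. J., J. K. Romberg and T. Tao (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics* 59, 1207–1223.

Celentano, M. and A. Montanari (2021). CAD: Debiasing the Lasso with inaccurate covariate model. arXiv:2107.14172.

Cha, J. (2026). Local projections inference with high-dimensional covariates without exact sparsity. arXiv:2402.07743.

Fan, J., Z. Lou and M. Yu (2024). Are latent factor regression and sparse regression adequate? *Journal of the American Statistical Association* 119, 1076–1088.

Ferman, B. (2021). On the properties of the synthetic control estimator with many periods and many controls. *Journal of the American Statistical Association* 116, 1764–1772.

Gao, J., F. Liu and B. Peng (2026). Inference for high-dimensional local projection. arXiv:2602.10415.

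Guo, Z., D. Ćevid and P. Bühlmann (2022). Doubly debiased lasso: high-dimensional inference under hidden confounding. *Annals of Statistics* 50, 1320–1347.

Herbst, E. P. and B. K. Johannsen (2024). Bias in local projections. *Journal of Econometrics* 240, 105655.

Jordà, Ò. (2005). Estimation and inference of impulse responses by local projections. *American Economic Review* 95, 161–182.

Mikusheva, A. and M. Sølvsten (2024). Linear regression with weak exogeneity. arXiv:2308.08958.

Montiel Olea, J. L. and M. Plagborg-Møller (2021). Local projection inference is simpler and more robust than you think. *Econometrica* 89, 1789–1823.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability* 18(82), 1–9.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

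van de Geer, S., P. Bühlmann, Y. Ritov and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics* 42, 1166–1202.

Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B* 76, 217–242.

Zou, H., T. Hastie and R. Tibshirani (2007). On the "degrees of freedom" of the lasso. *Annals of Statistics* 35, 2173–2192.

## Appendix A: Assumptions

**Assumption A.1.** The core is a stationary, stable, mean-zero VAR($K$), $K\ge0$. Its innovations are i.i.d. Gaussian with nonsingular covariance. Its dimension and parameters do not depend on $T$.

**Assumption A.2.** The processes $e_{j,\cdot}$ are stationary, mean-zero and Gaussian, and are independent of each other and of the core. Their spectral densities are at least $c$, and $|\mathbb Ee_{j,t+l}e_{j,t}|\le C\varrho^{|l|}$ for a fixed $\varrho<1$.

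**Assumption A.3.** The loadings are nonrandom, $\max_j\|\pi_j\|\le C$, and $n\le T^C$. There is a set $\mathcal I$ of at least $\sqrt T$ series such that $|\mathcal I|^{-1}\sum_{j\in\mathcal I}\pi_j\pi_j'\succeq cI_r$.

**Assumption A.4.** With probability tending to one, all penalties lie in $[A_1,A_2]\cdot\sqrt{\log T/T}$. Here $A_2\ge A_1\ge A_0$ are fixed, and $A_0$ depends only on $h$ and the quantities in Assumptions A.1–A.3. The bandwidth is nonrandom, with $Q_T\to\infty$ and $Q_T\le T^{2/5}$.

**Assumption A.5.** There is a sequence $\kappa_T\to\infty$ such that, for every $j$, at least $\kappa_T\sqrt T$ indices $i$ satisfy $\|\pi_i-\pi_j\|\le(\log T)^{-1/2}$.

## Appendix B: Proofs

Assumptions A.1–A.4 are in force, and inequalities involving the data hold with probability tending to one. Put

$$\ell=\sqrt{\log T},\qquad\Delta=T^{-1/6},\qquad\iota=(NT)^{-4}.$$

Let $\mathbf e_{j,t}=(e_{j,t},\dots,e_{j,t-K})'$ and stack these vectors into $\mathbf e_t$. Let $E=(E_1,\dots,E_n)$ have rows $\mathbf e_t'$. Then $W=F\Pi'+E$, where $\Pi$ has row blocks $\Pi_j=I_{K+1}\otimes\pi_j'$. Define

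$$\Gamma_j(l)=\mathbb E\mathbf e_{j,t+l}\mathbf e_{j,t}',\qquad \Gamma(l)=\mathbb E\mathbf e_{t+l}\mathbf e_t',\qquad\hat\Gamma(l)=\frac1T\sum_{t=1}^{T-l}\mathbf e_{t+l}\mathbf e_t'.$$

The matrix $\Psi=\Gamma(0)$ is block diagonal, with eigenvalues in $[c,C]$.

Let $H$ have row blocks $I_{K+1}\otimes\pi_j'(\sum_{i\in\mathcal I}\pi_i\pi_i')^{-1}$ for $j\in\mathcal I$, and zero otherwise. Then $\Pi'H=I$ and $\|H\|_{\max}\le CT^{-1/2}$, and the columns of $H$ have bounded $l_1$-norm.

We treat the two lassos together, writing $u=u_h$. For the nodewise lasso let $(\xi,\tilde\xi)=(v,u)$. For the initial lasso let $(\xi,\tilde\xi)=(u,v)$, and append $x$ to $G$ as an unpenalized column. In either case the response is $F\theta+G\delta+\xi$ and the penalty is $\lambda\asymp\ell/\sqrt T$.

Let $b$ and $\hat\delta$ be the fitted coefficients on $W$ and $G$. With $M=(F,G)$, the residual is

$$\hat\xi=\xi+Md-Eb,\qquad d=\big((\theta-\Pi'b)',(\delta-\hat\delta)'\big)'.$$

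Finally, put $g=\sqrt Tb$, $z=E'\xi/\sqrt T$ and $\tilde z=E'\tilde\xi/\sqrt T$, with blocks $g_j,z_j,\tilde z_j$. The symbols $\mathbb P_*$ and $\mathbb E_*$ denote conditioning on the whole core process.

By the VAR structure, $v_t$ is a linear function of the date-$t$ innovation, and $u_t$ is a linear function of the innovations dated $t,\dots,t+h$. For $l\ge1$ we have $\mathbb Ev_{t+l}u_t=\mathbb Ev_{t+l}y_{t+h}$. Hence

$$c_l:=\mathbb Ev_{t+l}u_t=\begin{cases}\tau^2\phi_{h-l},&1\le l\le h,\\0,&\text{otherwise.}\end{cases}\tag{B.1}$$

**Lemma B.1.** *(a) The eigenvalues of $M'M/T$ lie in $[c,C]$, and $\|M'\xi/T\|\le\lambda$.*

*(b) Under $\mathbb P_*$, the pairs $(z_j,\tilde z_j)$ are independent and centred Gaussian. The covariance matrices of $z_j$ and of $\tilde z_j$ have eigenvalues in $[c,C]$.*

*(c) There is a constant $R$ with $\mathbb P_*(\|z_j\|+\|\tilde z_j\|>R\ell)\le\iota$ for all $j$. Also $\|E'M/T\|_{\max}\le C\lambda$.*

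*(d) For $0\le l\le h$ and all sets $S$ with $|S|\le T^{3/4}$, we have $\|(\hat\Gamma(l)-\Gamma(l))_{SS}\|\le C\lambda\sqrt{|S|}$.*

We take $A_0=2R$, so that $\|z\|_\infty\le A_1\ell/2\le\sqrt T\lambda/2$.

**Proof:** Part (a) follows from the law of large numbers and $M'\xi/T=O_p(T^{-1/2})$.

For (b), extend $\xi_t$ by zero outside $1,\dots,T$. For any vector $p$,

$$p'z_j=T^{-1/2}\sum_se_{j,s}\sum_kp_k\xi_{s+k}.$$

The bounds on the spectral density put its conditional variance between constant multiples of $T^{-1}\sum_s(\sum_kp_k\xi_{s+k})^2$. This quadratic form in $p$ converges to that of the covariance matrix of $(\xi_t,\dots,\xi_{t+K})$. That matrix is positive definite because $\xi$ is a nonzero finite moving average. The same argument applies to $\tilde z_j$.

Part (c) follows from conditional Gaussian tail bounds and $N\le T^C$.

For (d), fix unit vectors $p,p^*$ supported on $S$. The Gaussian vector $(p'\mathbf e_t,p^{*\prime}\mathbf e_t)_{t\le T}$ has covariance of bounded norm. The variable $p'\hat\Gamma(l)p^*$ is a quadratic form in this vector, whose matrix has norm at most $1/T$ and Frobenius norm at most $T^{-1/2}$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), it deviates from its mean by more than $s$ with probability at most $2\exp(-cT\min(s,s^2))$. The mean is $(1-l/T)p'\Gamma(l)p^*$. Take $s=C\ell\sqrt{|S|/T}$ and apply a union bound over two $1/4$-nets of size $9^{|S|}$ and over the at most $N^{|S|}$ sets of each size. $\square$

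For $L>0$ and $X\in\mathbb R^{K+1}$, define

$$\eta_j(X)=\arg\min_p\ \tfrac12p'\Psi_jp-X'p+L\|p\|_1,\qquad\psi(X)=\sum_k(|X_k|-L)_+ .$$

The minimizer is characterized by $X-\Psi_jp\in L\,\partial\|p\|_1$. The map $\eta_j$ is $C$-Lipschitz and vanishes on the cube $\|X\|_\infty\le L$. These three facts give

$$c\,\psi(X)\le\|\eta_j(X)\|\le C\psi(X).\tag{B.2}$$

The next lemma reduces each lasso to $n$ small problems, linked through one vector $a$ of fixed dimension.

**Lemma B.2.** *We have $\|b\|_1\le C$, and each of $\|b\|_\infty$, $\|d\|$ and $\|\hat\xi-\xi\|^2/T$ is at most $C\lambda$. There is a nonrandom grid of at most $T^C$ pairs $(a,L)$, with $\|a\|\le C\ell$ and $A_1\ell\le L\le A_2\ell$, such that at some data-dependent grid point*

$$g_j=\eta_j(\Pi_ja+z_j+\varepsilon_j),\qquad j=1,\dots,n,$$

*where, for every set $J$ of series,*

$$\sum_{j\in J}\|\varepsilon_j\|^2\le C\ell^3(1+|J|/\sqrt T).\tag{B.3}$$

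*At most $C\ell^3T^{1/3}$ series have $\|\varepsilon_j\|>\Delta$.*

**Proof:** *Step 1: the $l_1$-norm.* Let $\mathcal R=\|Md-Eb\|/\sqrt T$. At the minimizer, the lasso objective minus $\|\xi\|^2/T$ is at least $\mathcal R^2-2\lambda\|d\|+\lambda\|b\|_1$.

Compare this with the coefficients $b^0=H\theta$ and $\delta$, for which $d=0$. There the same quantity is at most $C\lambda$, because

$$\|Eb^0\|^2/T\le C\|b^0\|^2+C\lambda\|b^0\|_1^2\le C\lambda .$$

Moreover, $c\|d\|\le\|M'Md/T\|\le C\mathcal R+C\lambda\|b\|_1$. Thus

$$\mathcal R^2+\lambda\|b\|_1\le C\lambda+C\lambda\mathcal R+C\lambda^2\|b\|_1 .$$

It follows that $\mathcal R^2\le C\lambda$, $\|b\|_1\le C$ and $\|d\|\le C$.

*Step 2: the vector $d$.* The Karush–Kuhn–Tucker (KKT) conditions bound all entries of $W'\hat\xi/T$ and $G'\hat\xi/T$ by $\lambda$. By Lemma B.1 and Step 1, $\|E'\hat\xi/T+\Psi b\|_\infty\le C\lambda$. Also $\|H'\Psi b\|\le C\|H\|_{\max}\|b\|_1\le C\lambda$. Since $F=WH-EH$, we obtain $\|M'\hat\xi/T\|\le C\lambda$. The identity $M'Md=M'\hat\xi-M'\xi+M'Eb$ now gives $\|d\|\le C\lambda$.

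*Step 3: the representation.* Set

$$L=\sqrt T\lambda,\qquad a=F'\hat\xi/\sqrt T,\qquad \varepsilon=E'Md/\sqrt T-\sqrt T(\hat\Gamma(0)-\Psi)b .$$

The KKT conditions for $b$ read $\Pi a+z+\varepsilon-\Psi g\in L\,\partial\|g\|_1$, which is the stated representation. Each of $\|a\|$, $\|z\|_\infty$ and $\|\varepsilon\|_\infty$ is at most $C\ell$. Hence $\|g\|_\infty\le C\ell$ and $\|b\|^2\le\|b\|_1\|b\|_\infty\le C\lambda$.

*Step 4: the perturbation.* Let $k=\lceil\sqrt T\rceil$. As in Candès, Romberg and Tao (2006), split the coordinates of $b$, in decreasing order of magnitude, into groups $S_1,S_2,\dots$ of size $k$. Then

$$\sum_i\|b_{S_i}\|\le\|b\|+\|b\|_1/\sqrt k\le C\sqrt\lambda .$$

For $|S|\le k$, applying Lemma B.1(d) to each $S\cup S_i$ gives

$$\|\varepsilon_S\|\le C\sqrt{kT}\lambda^2+C\sqrt{kT}\lambda^{3/2}\le C\ell^{3/2}.$$

Splitting larger sets into pieces of size $k$ proves (B.3).

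Now round $(a,L)$ to a grid of mesh $1/(NT)$. The resulting change in the KKT relation has norm at most $C/T$ and can be absorbed into $\varepsilon$. Finally, for $J=\{j:\|\varepsilon_j\|>\Delta\}$, (B.3) gives $|J|T^{-1/3}\le C\ell^3(1+|J|T^{-1/2})$, which proves the last claim. $\square$

For each grid point, define

$$X_j=\Pi_ja+z_j,\qquad\mathcal A_j=\{\|X_j\|_\infty\ge L-1/\ell\},\qquad m=\sum_j\mathbb P_*(\mathcal A_j).$$

Conditional probabilities and expectations are always computed with $(a,L)$ held fixed. They are then evaluated at the grid point supplied by Lemma B.2.

On the ball of radius $R\ell$, the conditional density of $z_j$ changes by a bounded factor under shifts of length at most $2/\ell$. Hence, for all Borel sets $B$ and $\|s\|\le2/\ell$,

$$\mathbb P_*(X_j\in B+s)\ge c\,\mathbb P_*(X_j\in B)-\iota.\tag{B.4}$$

**Lemma B.3.** *At the grid point of Lemma B.2, the following hold.*

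*(a) $m+\|b\|_0\le C\ell\sqrt T$, and*

$$\sum_j\|g_j-\eta_j(X_j)\|^2\le C\ell^4,\qquad\sum_j\|g_j-\eta_j(X_j)\|=\tilde O_p(T^{1/4}).$$

*(b) For each grid point, let $V_j$ be a function of $(z_j,\tilde z_j)$ and the core. Suppose it vanishes outside $\mathcal A_j$ and satisfies $|V_j|\le C(\ell+\|z_j\|+\|\tilde z_j\|)^2$. Then $\sum_j(V_j-\mathbb E_*V_j)=\tilde O_p(T^{1/4})$.*

**Proof:** Truncate $V_j$ to the event $\|z_j\|+\|\tilde z_j\|\le R\ell$. With probability tending to one this changes no $V_j$. By Cauchy–Schwarz, it changes each mean by at most $C\ell^2\sqrt\iota$. The truncated variables are conditionally independent and bounded by $C\ell^2$, with total variance at most $C\ell^4m$. Bernstein's inequality and a union bound give

$$\Big|\sum_j(V_j-\mathbb E_*V_j)\Big|\le C(\ell^3\sqrt m+\ell^4)\tag{B.5}$$

simultaneously at all grid points.

It remains to bound $m$. Let $\mathcal A_j^+=\{\|X_j\|_\infty\ge L+1/\ell\}$. The region defining $\mathcal A_j$ is a union of $2(K+1)$ half-spaces. Shifting the most probable one by $2/\ell$ in (B.4) gives $\mathbb P_*(\mathcal A_j^+)\ge c\,\mathbb P_*(\mathcal A_j)-\iota$.

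If $\mathcal A_j^+$ occurs and $\|\varepsilon_j\|\le\Delta$, then $\|g_j\|\ge c/\ell$ by (B.2). Since $\|g\|_1\le C\sqrt T$, at most $C\ell\sqrt T$ of the events $\mathcal A_j^+$ occur. Applying (B.5) to their indicators yields

$$cm\le C\ell\sqrt T+C\ell^3\sqrt m .$$

Thus $m\le C\ell\sqrt T$, and (B.5) proves (b).

By (b), the set $\mathcal J=\{j:\mathcal A_j\text{ occurs or }\|\varepsilon_j\|>\Delta\}$ has at most $C\ell\sqrt T$ elements. Outside $\mathcal J$, both $g_j$ and $\eta_j(X_j)$ vanish. The Lipschitz property, (B.3) and Cauchy–Schwarz now give (a). $\square$

Let $S_j$ denote the support of $g_j$ and $\hat S$ the selected columns of $Z$. Define

$$\mathrm{df}^0_l=\sum_j\mathrm{tr}\big[\{(\Psi_j)_{S_jS_j}\}^{-1}\Gamma_j(l)_{S_jS_j}\big],$$

where empty supports contribute zero.

**Lemma B.4.** *(a) The supports of $g_j$ and $\eta_j(X_j)$ differ for only $\tilde O_p(T^{1/3})$ series.*

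*(b) $\tilde z'g=\tau^2\sum_{l=1}^h\phi_{h-l}\,\mathrm{df}_l^0+\tilde O_p(T^{1/3})$.*

*(c) $\mathrm{df}_l(\hat S)=\mathrm{df}_l^0+\tilde O_p(T^{1/4})$ for $1\le l\le h$.*

**Proof:** (a) Fix a sign vector $\sigma$ with support $S$. Put $p_S=\{(\Psi_j)_{SS}\}^{-1}(X_S-L\sigma_S)$ and $p_{S^c}=0$. Then $\eta_j(X)$ has sign $\sigma$, and equals $p$, exactly when

$$\sigma_kp_k>0\ \ (k\in S),\qquad|X_k-(\Psi_jp)_k|\le L\ \ (k\notin S).$$

As $\sigma$ varies, these affine constraints define a bounded number of hyperplanes. On each component of their complement, the support $S$ is constant, and $\nabla\eta_j$ equals $\{(\Psi_j)_{SS}\}^{-1}$ padded with zeros.

Suppose $\|\varepsilon_j\|\le\Delta$ and the two supports differ. Then, for one of these hyperplanes $\mathcal H$, the point $X_j$ lies in

$$B=\{X:\|X\|_\infty\ge L-\Delta,\ \mathrm{dist}(X,\mathcal H)\le\Delta\}.$$

Translate $B$ along the normal of $\mathcal H$ by $3i\Delta$, for integers $0\le i\le(6\Delta\ell)^{-1}$. The translates are disjoint and lie in $\{\|X\|_\infty\ge L-1/\ell\}$. By (B.4),

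$$\mathbb P_*(X_j\in B)\le C\Delta\ell\,\mathbb P_*(\mathcal A_j)+C\iota .$$

Summed over $j$ and the hyperplanes, this is at most $C\ell^2T^{1/3}$. Lemma B.3(b) and the last claim of Lemma B.2 prove (a).

(b) Let $\Sigma_j=\mathbb E_*z_j\tilde z_j'$. Gaussian integration by parts for the Lipschitz map $\eta_j$ gives

$$\mathbb E_*\tilde z_j'\eta_j(X_j)=\mathbb E_*\mathrm{tr}[\nabla\eta_j(X_j)\Sigma_j].$$

Apply Lemma B.3(b) to the difference of the two integrands. Then use Lemma B.3(a) with $\|\tilde z\|_\infty\le C\ell$, and part (a). This yields

$$\tilde z'g=\sum_j\mathrm{tr}\big[\{(\Psi_j)_{S_jS_j}\}^{-1}(\Sigma_j)_{S_jS_j}\big]+\tilde O_p(T^{1/3}).$$

Up to a transposition, which leaves the trace unchanged, $\Sigma_j=\sum_{|l|<T}\hat c_l\Gamma_j(l)$. Here $\hat c_l=T^{-1}\sum_tv_{t+l}u_t$, with both dates in the sample.

Each summand of $\hat c_l$ is independent of all but a bounded number of the others. Thus $\mathbb E|\hat c_l-c_l|\le CT^{-1/2}$ uniformly in $l$. By Assumption A.2,

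$$\max_j\Big\|\Sigma_j-\sum_lc_l\Gamma_j(l)\Big\|\le C\sum_{|l|<T}\varrho^{|l|}|\hat c_l-c_l|=O_p(T^{-1/2}).$$

At most $C\ell\sqrt T$ of the supports are nonempty, so (B.1) gives (b).

(c) Let $S$ be the support of $b$. The column spaces of $Z_{\hat S}$ and $E_S$ both have bounded codimension in the column space of $(M,E_S)$. Their projection matrices therefore differ by a matrix of bounded rank and norm. Since $\mathrm{df}_l$ is the trace of the projection times a shift matrix of norm one,

$$\mathrm{df}_l(\hat S)=\mathrm{tr}\big[\{\hat\Gamma(0)_{SS}\}^{-1}\hat\Gamma(l)_{SS}\big]+O(1).$$

By Lemma B.1(d), replacing $\hat\Gamma$ by $\Gamma$ changes the trace by at most $C\lambda|S|^{3/2}=\tilde O_p(T^{1/4})$. $\square$

**Proof of Theorem 1:** The nodewise KKT conditions give $\hat\tau^2=\hat v'x/T$. Hence $\hat\tau^2(\hat\phi_h-\phi_h)=\hat v'(y_h-\phi_hx-Z\hat\beta)/T$. With superscripts marking the two lassos, this reads

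$$\hat\tau^2(\hat\phi_h-\phi_h)=\frac1T(v+Md^x-Eb^x)'(u+Md^h-Eb^h),$$

where the column $x$ and its coefficient are now omitted from $M$ and $d^h$.

By Lemmas B.1 and B.2, every term containing $d^x$ or $d^h$ is $O_p(\ell^2/T)$. By Lemmas B.1(d) and B.3(a),

$$|b^{x\prime}(\hat\Gamma(0)-\Psi)b^h|\le C\lambda(\ell\sqrt T)^{1/2}\|b^x\|\|b^h\|=\tilde O_p(T^{-3/4}).$$

The terms $u'Eb^x/T$ and $v'Eb^h/T$ equal $\tilde z'g/T$ for the respective lassos. Lemma B.4 therefore gives

$$\hat\tau^2\sqrt T(\hat\phi_h-\phi_h)=\tau^2(\zeta_T+B_T^O-B_T^F)+\tilde O_p(T^{-1/6}).$$

We have $|B_T^O|\le C\sqrt T\|b^x\|_\infty\|b^h\|_1\le C\ell$. Also $|B_T^F|\le C\ell$, because $|\mathrm{df}_l(S)|\le|S|$. Expanding $\|\hat v\|^2/T$ with Lemmas B.1 and B.2 shows that $\hat\tau^2=\tau^2+O_p(\lambda)$. The expansion follows.

The sequence $q_t=v_tu_t$ is stationary and $h$-dependent, with variance $\tau^2\sigma_h^2$. By the Gaussian fourth-moment formula, its autocovariance at lag $l\neq0$ is $c_lc_{-l}=0$ (cf. Montiel Olea and Plagborg-Møller, 2021). The central limit theorem for $h$-dependent sequences gives the limit of $\zeta_T$.

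The Newey–West estimator computed from $q_t$ has mean $\tau^2\sigma_h^2$. Each sample autocovariance has standard deviation $O(T^{-1/2})$, so the estimator is consistent because $Q_T/\sqrt T\to0$.

To pass to $\hat q_t=\hat v_t\hat u_t$, note that $\max_t(|\xi_t|+|\hat\xi_t|)=O_p(\ell)$ by Gaussianity and Lemma B.2. Thus $\|\hat q-q\|^2/T=O_p(\ell^2\lambda)$. The estimator is $T^{-1}$ times a positive semidefinite quadratic form of norm at most $Q_T$. Its square root therefore changes by $O_p((Q_T\ell^2\lambda)^{1/2})=o_p(1)$. Dividing the autocovariances by $T-l$ instead of $T$ changes the estimator by $O_p(Q_T^2/T)=o_p(1)$. $\square$

**Proof of Theorem 2:** Write $\psi_j=\psi(X_j)$. By (B.2), Lemma B.3 and $\|g\|_1\le C\sqrt T$,

$$\sum_j\mathbb E_*\psi_j\le C\sqrt T.\tag{B.6}$$

Each series $j$ therefore has a neighbour $i$, in the sense of Assumption A.5, with $\mathbb E_*\psi_i\le C/\kappa_T$. Markov's inequality gives $\mathbb P_*(|X_{ik}|\ge L+1)\le C/\kappa_T$ for every $k$. As $X_{ik}$ is Gaussian with variance at least $c$, this forces $L+1-|\mathbb E_*X_{ik}|\ge c\sqrt{\log\kappa_T}$.

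The means of $X_{ik}$ and $X_{jk}$ differ by at most $\|a\|/\ell\le C$. Hence

$$L-|\mathbb E_*X_{jk}|\ge c\sqrt{\log\kappa_T}\qquad\text{for all }j,k .$$

Let $\mathcal N$ be standard normal with upper tail $\bar\Phi$. For $t>0$ and $s,s'\ge0$, we have $\bar\Phi(t+s+s')\le e^{-ts}\bar\Phi(t+s')$. Integrating over $s$ and $s'$ gives

$$\mathbb E(\mathcal N-t)_+^2\le(2/t)\,\mathbb E(\mathcal N-t)_+ .$$

Applied to both tails of each $X_{jk}$, this gives $\mathbb E_*\psi_j^2\le C\,\mathbb E_*\psi_j/\sqrt{\log\kappa_T}$. By (B.2), (B.6) and Lemma B.3,

$$\sum_j\psi_j^2+\|g\|^2\le C\sqrt{T/\log\kappa_T}.\tag{B.7}$$

The bound on $B_T^O$ follows from $|B_T^O|\le C\|g^x\|\|g^h\|/\sqrt T$.

(a) Under white noise, $\Psi_j$ is a multiple of the identity and $\Gamma_j(l)$ has zero diagonal for $l\ge1$. So $\mathrm{df}_l^0=0$, and $B_T^F=o_p(1)$ by Lemma B.4(c). If the earlier responses vanish, then $B_T^F=0$. Theorem 1 gives the result in both cases.

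(b) Series $j$ contributes to $\mathrm{df}_l^0$ a sum over $k\in S_j$. The $k$th term is the coefficient on $e_{j,t-k}$ in the projection of $e_{j,t-k+l}$ on $(e_{j,t-i})_{i\in S_j}$.

These coefficients are nonnegative. By the Markov property, the projection uses only the nearest included date on each side of the target date. For AR coefficient $\rho>0$ and distances $p,p'\ge1$, the weight on the date at distance $p$ is $\rho^p(1-\rho^{2p'})/(1-\rho^{2(p+p')})$. It is $\rho^p$ if there is no date on the other side, and a target date that is itself included receives weight one.

The term with $k=\min S_j$ equals $\rho^l$. Thus $\mathrm{df}_l^0\ge\rho_0^l\|b\|_0/(K+1)$ for both lassos.

For a lasso with $\theta\ne0$, the relation $\Pi'b=\theta+O(\lambda)$ implies $\|b\|_1\ge c$. By (B.7),

$$\|b\|_0\ge\|g\|_1^2/\|g\|^2\ge c\sqrt{T\log\kappa_T}.$$

Hence $c\sqrt{\log\kappa_T}\le B_T^F\le C\ell$, with the opposite sign for nonpositive responses. Theorem 1 completes the proof. $\square$

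**Proof of Theorem 3:** Since $\|b\|_\infty\le C\ell/\sqrt T$, every panel series in $U$ belongs to $\mathcal D$. Each $\hat\Psi_j$ is bounded above by the sample second-moment matrix of series $j$, so $\max_j\|\hat\Psi_j\|\le C$. The finitely many core series thus contribute $\tilde O_p(T^{-1})$ to the sum over $\mathcal D$.

Let $S$ be the set of panel columns in $U$, so that $|S|\le C\ell\sqrt T$. Let $P_0$ project on the core columns in $U$, and let $P_M$ project on $M=(F,G)$. Then

$$\frac{W_S'(I-P_0)W_S}T=A+B,\qquad A=\frac{E_S'(I-P_M)E_S}T,\qquad B=\frac{W_S'(P_M-P_0)W_S}T .$$

By Lemma B.1,

$$\|A-\Psi_{SS}\|\le C\lambda\sqrt{|S|}+C\lambda^2|S|=\tilde O_p(T^{-1/4}).$$

The matrix $B$ is positive semidefinite and has bounded rank. Therefore $A^{-1}-(A+B)^{-1}$ is positive semidefinite with bounded rank and norm. The norms of its diagonal blocks sum to at most its trace, which is bounded.

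By partitioned inversion, the $j$th diagonal block of $(A+B)^{-1}$ is $\hat\Psi_j^{-1}$. Summing over the panel series in $U$,

$$\sum_j\|\hat\Psi_j-\Psi_j\|\le C\sum_j\|\hat\Psi_j^{-1}-\Psi_j^{-1}\|\le C+C|S|\,\|A-\Psi_{SS}\|=\tilde O_p(T^{1/4}).$$

All panel coefficients are $O(\lambda)$, so $\sum_j\hat\gamma_j'(\hat\Psi_j-\Psi_j)\hat\beta_j=\tilde O_p(T^{-3/4})$.

Finally, $\hat\tau^2-\tau^2$ and $\hat\phi_{h-l}-\phi_{h-l}$ are $O_p(\lambda)$ by Theorem 1 and its proof, and they multiply terms of order $O_p(\lambda)$. Hence

$$\sqrt T(\hat\phi_h-\tilde\phi_h)=B_T^O-B_T^F+\tilde O_p(T^{-1/4}),$$

and Theorem 1 gives the result. $\square$

**Proof of Proposition 1:** Assumption A.5 holds with $\kappa_T=n/\sqrt T$. Here $X_{jk}=a_k+z_{jk}$, and every $z_{jk}$ has conditional variance

$$\hat s^2=T^{-1}\sum_{t,t'}\rho^{|t-t'|}\xi_t\xi_{t'} .$$

This converges in probability to $s^2$, which is $\tau^2$ for the nodewise lasso and $s_h^2$ for the initial lasso. Put $\chi_k=(L-|a_k|)/\hat s$. By (B.6), $\bar\Phi(\chi_k+1/\hat s)\le C/\kappa_T$, so $\chi_k\ge(1-o(1))\chi$.

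Call $j$ *regular* if $\psi_j=0$, or if $\psi_j\le1$ and only one coordinate has $|X_{jk}|>L-1$. The matrix $\Psi_j$ has unit diagonal and entries at most one in absolute value. For regular $j$, the KKT conditions then show that $\eta_j(X_j)$ is the coordinatewise soft thresholding of $X_j$ at $L$, and has at most one nonzero entry.

If two coordinates $k,k'$ exceed $L-1$ in absolute value, then $|z_{jk}\pm z_{jk'}|\ge2(1-o(1))\hat s\chi$ for one choice of sign. By Lemma B.1(b), both combinations have variance at most $(4-c)\hat s^2$. The event therefore has conditional probability at most $C\kappa_T^{-1-c}$. Together with (B.7) and Lemma B.3(b), this gives

$$\sum_{j\text{ not regular}}(1+\psi_j)=o_p(\sqrt T).\tag{B.8}$$

Since $\|z\|_\infty\le L/2$, every nonzero soft-thresholded value at lag $k$ has the sign of $a_k$. Lemma B.2 gives $\sum_jg_{jk}=\sqrt T\theta_k+O(\ell)$. With Lemma B.3(a) and (B.8), we obtain

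$$\sum_j(|X_{jk}|-L)_+=\sqrt T(|\theta_k|+o_p(1)).$$

Now apply Lemma B.3(b). The tail opposite to $a_k$ is negligible by Lemma B.1(c), so

$$\kappa_T\,\hat s\int_{\chi_k}^\infty\bar\Phi(t)\,dt=|\theta_k|+o_p(1).$$

As $\chi_k\to\infty$, the integral equals $(1+o(1))\bar\Phi(\chi_k)/\chi_k=\exp(-(1+o(1))\chi_k^2/2)$. If $\theta_k\ne0$, it follows that $\chi_k/\chi\to_p1$ and

$$\kappa_T\bar\Phi(\chi_k)/\chi\to_p|\theta_k|/s .$$

The last limit also holds for $\theta_k=0$, by monotonicity and comparison with arbitrarily small positive values of $|\theta_k|$.

By Lemma B.3(b), the number of pairs $(j,k)$ with $|X_{jk}|>L$ is thus $\chi\sqrt T(\|\theta\|_1/s+o_p(1))$. By (B.8) and Lemma B.4(a), the same is true of $|\hat S|$, and all but $o_p(\sqrt T)$ selected series have exactly one selected lag. Each such series contributes $\rho^l$ to $\mathrm{df}_l^0$. The result follows from Lemma B.4(c) and Theorem 1, since $\zeta_T+B_T^O=o_p(\chi)$ by Theorem 2. $\square$

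**Proof of Proposition 2:** Here $\Psi_j=I$, so $g_{jk}$ is the soft thresholding of $\pi_ja_k+z_{jk}+\varepsilon_{jk}$ at $L$. Discard the series with $\|\varepsilon_j\|>\Delta$ in either lasso. By Lemma B.2, they contribute $\tilde O_p(T^{1/3})$ to every sum below.

For the remaining series, a nonzero $g_{jk}$ has the sign of $a_k$, and

$$\sum_j\pi_jg_{jk}=\sqrt T\theta_k+\tilde O_p(T^{1/3}).\tag{B.9}$$

If $\theta_k=0$ in either regression, lag $k$ therefore contributes $\tilde O_p(T^{1/3})$ to $g^{x\prime}g^h$.

If $\theta_k\neq0$, then $a_k$ has the sign of $\theta_k$. The series with loading 4 contribute at most $C\ell n_1=o(\sqrt T)$ to (B.9). Some series with loading 1 must thus be selected, which forces $|a_k|\ge L/2-\Delta$. Every remaining series with loading 4 then satisfies

$$|g_{jk}|\ge4(L/2-\Delta)-L/2-\Delta-L\ge L/3 .$$

The sign condition gives $g^{x\prime}g^h\ge c\ell^2n_1-\tilde O_p(T^{1/3})$, and hence $B_T^O\ge c(\log T)^{1/4}$. Under white noise $B_T^F=o_p(1)$, as in the proof of Theorem 2(a). Theorem 1 completes the proof. $\square$
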